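# The Attention Across Depth: Selectivity Prevents Consensus in Long-Context State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective state space models (SSMs) are known, under various hypotheses, to drive a prompt of fixed length to consensus as the number of layers grows. These models, however, are meant for prompts that are much longer than the network is deep. Does the recurrence still collapse the tokens in that regime?

We settle this question for the selective recurrence with zero-order hold and constant weights, in continuous depth and flat coordinates. We find a convex potential which shows that, for every prompt, the whole stack is comparable to one softmax attention layer with explicit scores. For independent tokens, a constant gate leads to consensus. Any selectivity, however weak, changes the outcome: infinite depth lowers the rank of the token covariance by exactly one. At depth $t$ the tokens form contiguous clusters of length of order $t^{2/3}$, arranged as in Burgers turbulence and carrying independent values. We also find the sharp depth at which the first token takes over a finite prompt. For the normalized Mamba-2 dynamics with periodic weights, we prove a softmax formula and persistence of diversity in a small-amplitude limit.

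## I. Introduction

Large language models build their representations by mixing tokens, layer after layer. In transformers this mixing has a well-studied side effect. Attention alone makes the tokens cluster [2], [3] and, in the causal setting, reach consensus [4], [5].

Selective SSMs [6], [7] replace attention by a recurrence whose gate depends on the current token. Each layer can be written as a form of linear attention [7], [8], and several works have asked whether the tokens collapse in the same way. After the scalar analysis of [9], Silvestre, Rodríguez Abella and Tabuada [1] proved local exponential stability of consensus for time-varying weights, assuming that one channel dominates the others. Their experiments attribute the diversity that survives in practice to the output gate and to the variation of the weights.

Inside a Mamba-2 head no channel dominates, because all channels share their step size and decay rate. In that case, under symmetry and positivity conditions, Nguyen et al. [10] proved that almost every prompt converges to its first token up to sign. Cheng et al. [11] gave conditions under which a depth linear in the prompt length suffices.

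These guarantees require a depth at least comparable to the length of the prompt. SSMs were designed for the opposite regime, in which most positions are out of reach of the first token. One might still expect collapse there, since repeated local averaging should bring independent tokens to their mean. Is this what a selective recurrence does?

In this paper we show that it is not. The recurrence preserves diversity by itself, with constant weights and no output gate. Our contributions are the following:

1. For every prompt, we bound the end-to-end mixing matrix from above and below by softmax attention with explicit scores (Theorem IV.1).
2. For independent tokens, we find the long-context limit, and with it a necessary and sufficient condition for consensus (Theorem V.1 and Corollary V.1).
3. We determine the depth at which a finite prompt collapses, including its leading constant (Theorem VI.1).

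These results concern the flat recurrence (3) below. Section VII transfers the mechanism to the sphere, including the model of [1] restricted to one head, in two limiting regimes. We do not determine the infinite-depth behavior of long prompts on the sphere at fixed amplitude.

Several ideas come from other fields. Potentials for conservation laws go back to Hopf [13] and Lax [14]. The scale $t^{2/3}$ and its limit process are those of Burgers turbulence with white-noise data [15], [16]. Physicists have observed that a scalar carried by an inviscid Burgers flow keeps its variance [17], [18]. Localization near an extremum of a random walk is Golosov's phenomenon [19]. What is new here is that the selective recurrence has this structure exactly, at any strength of selectivity.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\pi(x)=x/|x|$, and $\|\cdot\|_\infty$ for the supremum over positions. Functions and inequalities act on sequences entrywise. The positive constants $C,c$ may change from line to line, and never depend on depth or position. For $t\ge2$ we set $\varepsilon_t=\sqrt{(\log t)/t}$.

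## II. Dynamics of a selective head

### A. The model on the sphere

Let all channels share a decay rate $\alpha>0$ and a step size $\Delta(z)=\operatorname{softplus}(W_\Delta z+b)$. The continuous-depth model of [1] then reads

$$\dot z_i=(\mathbb I_n-z_iz_i^\top)\sum_{j\le i}c_{ij}z_j,\qquad c_{ij}=\kappa(z_i,z_j)\,\bar B(z_j)\,e^{-\alpha\sum_{l=j+1}^i\Delta(z_l)}.\tag{1}$$

Here $z_i\in\mathbb S^{n-1}$, and $\kappa(z,z')$ is the interaction kernel $z^\top S_{BC}z'$ or its SiLU variant. The zero-order hold that defines Mamba [6] gives $\bar B=(1-e^{-\alpha\Delta})/\alpha$. Implementations, and [1], use its first-order approximation $\bar B=\Delta$.

Positions range over $\mathbb Z$. A finite prompt is extended to the left by repeating its first token. By causality, its extension to the right is irrelevant.

Fix a unit vector $e$ and write $z_i=\pi(e+y_i)$ with $y_i\in e^\perp\equiv\mathbb R^d$, where $d=n-1$. Differentiating $e+y_i=z_i/(e^\top z_i)$ gives

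$$\dot y_i=\sum_{j<i}c_{ij}\,\frac{e^\top z_j}{e^\top z_i}\,(y_j-y_i).\tag{2}$$

### B. The selective recurrence

Consider tokens that are close to $e$ but are still distinguished by the step size. That is, let $y=\delta x$ and $W_\Delta=w^\top/\delta$, with $w\perp e$. Assume $\kappa(e,e)>0$, and choose the unit of depth so that $\kappa(e,e)=\alpha$. With zero-order hold, (2) converges as $\delta\to0$ (Proposition VII.1) to

$$\boxed{\;h_i=(1-g(s_i))\,h_{i-1}+g(s_i)\,x_i,\qquad \dot x_i=h_i-x_i,\qquad s_i=w^\top x_i+b,\;}\tag{3}$$

where $g(s)=1-(1+e^s)^{-\alpha}$. We call $s_i$ the *selection variable*.

For $\alpha=1$ the gate is the sigmoid. The first equation is then the gated recurrence of [6, Theorem 1], and that of minGRU [12] with identity value map. The second equation has the form of the rescaled attention dynamics in [3].

### C. End-to-end attention

For gates $\gamma=(\gamma_i)$ in a compact subinterval of $]0,1[$, define

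$$(A[\gamma]y)_i=\sum_{j\le i}\gamma_j\prod_{l=j+1}^i(1-\gamma_l)\,y_j.$$

Among sequences of at most linear growth, $h=A[\gamma]y$ is the only solution of $h_i=(1-\gamma_i)h_{i-1}+\gamma_iy_i$. The matrix $A[\gamma]$ is stochastic and its rows decay geometrically. It preserves monotonicity: if $y$ is nondecreasing, then $h_i-h_{i-1}=\gamma_i(y_i-h_{i-1})\ge0$.

The propagator $M(t,r)$ of the *averaging equation*

$$\dot y=A[\gamma(t)]y-y\tag{4}$$

is $e^{-(t-r)}$ times the Peano–Baker series of $A[\gamma]$. Hence it is stochastic, preserves monotonicity, and satisfies

$$\sum_jM_{ij}(t,r)\,|i-j|\le C(t-r).\tag{5}$$

By variation of constants, $\dot y\ge A[\gamma]y-y$ implies $y(t)\ge M(t,r)y(r)$. The same holds with both inequalities reversed.

The vector field of (3) is Lipschitz on bounded sets of bounded sequences, and (3) is (4) with $\gamma=g(s)$. Thus every bounded prompt has a unique global solution, and $x(t)=M(t)x(0)$ with $M(t)=M(t,0)$. We call $M(t)$ the *end-to-end attention matrix*. It depends on the prompt through the gates of all the layers.

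## III. Assumptions on the gate and the prompt

The first assumption is in force throughout. It contains no smallness condition.

**Assumption III.1.** The gate $g:\mathbb R\to\,]0,1[$ is $C^1$ with $g'>0$, the weights $w,b$ are constant, and the prompt takes values in a compact convex set $\mathcal X$.

The selection variables remain in the compact interval $\mathcal I=w^\top\mathcal X+b$. After changing $g$ outside $\mathcal I$, we may also assume $0<\inf g\le\sup g<1$. Let

$$\psi=\frac{g}{1-g},\qquad \Psi'=\psi.$$

The primitive $\Psi$ is an increasing, strictly convex bijection of $\mathbb R$. For the sigmoid gate we may take $\Psi(s)=e^s$ on $\mathcal I$.

Fix $\sigma_-<\sigma_+$ so that $p_\pm=\Psi(\sigma_\pm)$ satisfy

$$p_-+1\le\Psi(s)+s-s'\le p_+-1,\qquad s,s'\in\mathcal I.$$

Define

$$\mathcal L(u)=\min_{\sigma\in[\sigma_-,\sigma_+]}\big(u\Psi(\sigma)-\sigma\big),$$

and let $\sigma^*(u)$ be the minimizer. The function $Q=\mathcal L'=\Psi\circ\sigma^*$ is Lipschitz and nonincreasing, and $\sigma^*(1/\psi(s))=s$ for $s\in[\sigma_-,\sigma_+]$.

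The second assumption is used in Section V.

**Assumption III.2.** The tokens $x_i(0)$ are independent with common law $\mu$, and $s_0(0)$ is not almost surely constant.

Under this assumption we set

$$\bar p=\mathbb E\Psi(s_0(0)),\quad \varsigma^2=\operatorname{Var}\Psi(s_0(0)),\quad \bar s=\Psi^{-1}(\bar p),\quad v=\frac1{\psi(\bar s)},\quad \beta=\frac{\psi(\bar s)^3}{\psi'(\bar s)}.$$

Then $\mathcal L(v)=v\bar p-\bar s$, $Q(v)=\bar p$ and $Q'(v)=-\beta$.

## IV. The stack as a single attention layer

In this section we construct a convex potential whose gradient is the end-to-end attention matrix.

A sequence $W:\mathbb Z\to\mathbb R$ is *admissible* if its increments $p_i=W_i-W_{i-1}$ lie in $[p_-,p_+]$. Given such a sequence, consider

$$\Psi(s_i)+s_i-s_{i-1}=p_i.\tag{6}$$

The map $s_{i-1}\mapsto s_i$ is a uniform contraction that preserves $[\sigma_-,\sigma_+]$. Hence (6) has exactly one bounded solution, with values in that interval. Let it evolve by $\dot s=A[g(s)]s-s$, the equation obeyed by the selection variables of (3), and set

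$$V(t)=\Phi_tW=W-\int_0^ts(r)\,dr.$$

The map $\Phi_t$ commutes with translations and with the addition of constants. It sends the linear sequence $j\Psi(\sigma)$ to $j\Psi(\sigma)-t\sigma$.

Conversely, a prompt determines through (6) an admissible $W$, up to a constant. We call it the *potential of the prompt*. Its increments lie in $[p_-+1,p_+-1]$.

**Lemma IV.1 (Conservation law).** Equation (6) holds at every depth, with $p_i(t)=V_i(t)-V_{i-1}(t)$.

*Proof.* Let $\hat s=A[g(s)]s$, so that $\dot s=\hat s-s$. The recurrence for $\hat s$ gives $\psi(s_i)\dot s_i=\hat s_{i-1}-\hat s_i$. The left side of (6) therefore has derivative $s_{i-1}-s_i$, which is $\dot p_i$. ∎

The next lemma is the main tool of the paper. It bounds the nonlinear flow on both sides by its own linearization.

**Lemma IV.2 (Comparison).** There are constants $0<\theta\le\Theta$ with the following property. Let $W,W'$ be admissible, let $D(t)=\Phi_tW'-\Phi_tW$, and let $M$ be the propagator of (4) for the gates $g(s)$ generated by $W$. Then:

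1. $D$ solves (4) for some gates $\gamma$. In particular, bounds on $D(0)$ and monotonicity of $D(0)$ persist.
2. $D(t)\ge M(t,r)D(r)$ for $t\ge r\ge0$.
3. If $D(0)$ is bounded above, then
$$\frac1\theta\log\big(M(t)e^{\theta D(0)}\big)\le D(t)\le\frac1\Theta\log\big(M(t)e^{\Theta D(0)}\big).$$

*Proof.* Define $G$ by $G(\Psi(s)+s)=\Psi(s)$. At this argument, $G'=g(s)$ and $G''=g'(s)(1-g(s))>0$. With $U=V-s$, Lemma IV.1 becomes

$$U_i=U_{i-1}+G(V_i-U_{i-1}),\qquad \dot V=U-V.$$

Let $E=U'-U$, $r_i=D_i-E_{i-1}$ and $g_i=g(s_i)$. Let $\gamma_i$ be the mean of $G'$ between $V_i-U_{i-1}$ and $V'_i-U'_{i-1}$. These two arguments differ by $r_i$ and stay in a fixed compact interval. Hence $|r_i|\le C$, and for some constants $c_1,c_2>0$,

$$E_i=E_{i-1}+\gamma_ir_i,\qquad \dot D_i=E_i-D_i=-(1-\gamma_i)r_i,\qquad c_1r_i^2\le(\gamma_i-g_i)r_i\le c_2r_i^2.$$

The first identity says that $E=A[\gamma]D$, which proves 1). We also have $E_i\ge(1-g_i)E_{i-1}+g_iD_i$. Iterating gives $E\ge A[g]D$, which proves 2).

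For 3), let $\lambda>0$, $Z=e^{\lambda D}$ and $u=\lambda r_i$. By 1), $Z$ and $e^{\lambda E}$ are bounded. Consider the two inequalities

$$(\gamma_i-g_i)u\ge\log(1-g_i+g_ie^u)-g_iu,\qquad (\gamma_i-g_i)u\ge(1-g_i)(e^{-u}-1+u).\tag{7}$$

The first gives $e^{\lambda E_i}\ge(1-g_i)e^{\lambda E_{i-1}}+g_iZ_i$, and hence $e^{\lambda E}\ge A[g]Z$. The second then gives

$$\dot Z_i=-(1-\gamma_i)uZ_i\ge(1-g_i)\big(e^{\lambda E_{i-1}}-Z_i\big)\ge(A[g]Z)_i-Z_i.$$

Thus (7) implies $Z(t)\ge M(t)Z(0)$. If both inequalities in (7) are reversed, so is this conclusion.

The common left side of (7) lies between $c_1u^2/\lambda$ and $c_2u^2/\lambda$. For small $\lambda$ we have $|u|\le1$, so both right sides are at most $u^2$ and (7) holds. This defines $\theta$.

The reversed inequalities read $\gamma_iu\le\log(1-g_i+g_ie^u)$ and $-(1-\gamma_i)u\le(1-g_i)(e^{-u}-1)$. Since the gates lie in a compact subinterval of $]0,1[$, both hold when $|u|\ge u_0$, with $u_0$ independent of $\lambda$. For $|u|\le u_0$, both right sides of (7) are at least $cu^2$. So the reversed inequalities hold everywhere once $\lambda\ge c_2/c$. This defines $\Theta$. ∎

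**Remark IV.1.** For a prompt, part 3) with a small perturbation gives $M_{ik}(t)=\partial V_i(t)/\partial W_k$. By part 2), $V_i(t)$ is convex in $W$. The map $W\mapsto V_i(t)$ is thus to the stack what the log-sum-exp function is to softmax attention.

Let $\Gamma_j(0)=\min\{jp_-,jp_+\}$ and $\Gamma(t)=\Phi_t\Gamma(0)$. For a prompt with potential $W$, define the *scores* and their softmax:

$$a_{ik}(t)=W_k+\Gamma_{i-k}(t),\qquad P^\lambda_{ik}(t)=\frac{e^{\lambda a_{ik}(t)}}{\sum_je^{\lambda a_{ij}(t)}}.$$

The sum converges because $a_{ik}(t)\le W_i-|i-k|+Ct$. By (6), the content term $W_k$ is the prefix sum of the $\Psi(s_j(0))$, up to a bounded error. The position term $\Gamma$ does not depend on the prompt.

**Theorem IV.1 (Softmax bounds).** For every prompt, every $t\ge0$ and all $i,k\in\mathbb Z$,

$$M_{ik}(t)\le C\,P^\Theta_{ik}(t)^{\theta/\Theta},\qquad \sum_je^{-\Theta|j-k|}M_{ij}(t)\ge P^\theta_{ik}(t)^{\Theta/\theta}.$$

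In particular, $M_{ik}(t)\le C\exp\big(-\theta(\max_ja_{ij}(t)-a_{ik}(t))\big)$. The constants do not depend on the prompt.

*Proof.* Apply Lemma IV.2 with $W'_j=W_k+\Gamma_{j-k}(0)$. Then $D(0)\le0$, $D_k(0)=0$ and $D_i(t)=a_{ik}(t)-V_i(t)$. Hence

$$a_{ik}(t)\le V_i(t),\qquad M_{ik}(t)\le e^{\theta(a_{ik}(t)-V_i(t))}.\tag{8}$$

This holds for every admissible $W$. For a prompt we also have $D_j(0)\le-|j-k|$, so

$$e^{\Theta(a_{ik}(t)-V_i(t))}\le\sum_je^{-\Theta|j-k|}M_{ij}(t).\tag{9}$$

Summing (8) and (9) over $k$ gives $e^{\theta V_i}\le\sum_ke^{\theta a_{ik}}$ and $\sum_ke^{\Theta a_{ik}}\le Ce^{\Theta V_i}$. Substitute the second of these in (8) and the first in (9). ∎

**Lemma IV.3 (The position term).** The increments $q_m(t)=\Gamma_m(t)-\Gamma_{m-1}(t)$ lie in $[p_-,p_+]$ and are nonincreasing in $m$. For $t\ge2$ and $m\in\mathbb Z$,

$$0\le t\mathcal L(m/t)-\Gamma_m(t)\le C\log t,\qquad |q_m(t)-Q(m/t)|\le C\varepsilon_t.\tag{10}$$

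*Proof.* The first claim is Lemma IV.2(1) for $\Gamma(0)$ and its translate. Comparison with the linear sequences gives $\Gamma_m(t)\le t\mathcal L(m/t)$.

Choose $\sigma$ with $\Psi(\sigma)=q_m(t)$, and apply (8) to $W_j=j\Psi(\sigma)$. By (5), row $0$ of $M(t)$ has an entry of size at least $c/t$. Hence, for some $m'$,

$$\Gamma_{m'}(t)-m'\Psi(\sigma)+t\sigma\ge-C\log t.$$

By concavity of $\Gamma(t)$, the left side is largest at $m'=m$. Therefore

$$m\Psi(\sigma)-t\sigma-C\log t\le\Gamma_m(t)\le t\mathcal L(m/t)\le m\Psi(\sigma)-t\sigma.$$

This proves the first estimate. It also shows that $\sigma$ minimizes $\sigma'\mapsto(m/t)\Psi(\sigma')-\sigma'$ on $[\sigma_-,\sigma_+]$ up to an error $C\varepsilon_t^2$. This function is uniformly convex if $m/t\ge1/(2\psi(\sigma_+))$, and has derivative at most $-1/2$ otherwise. In both cases $|\sigma-\sigma^*(m/t)|\le C\varepsilon_t$. ∎

## V. Clustering in long contexts

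In this section Assumption III.2 holds. The scores then form a random walk with a parabolic drift, and we show that each token copies a bounded group of input tokens near the highest score.

Let

$$N=(2\varsigma t/\beta)^{2/3},\qquad i(t,u)=\lfloor vt+uN\rfloor,\qquad \Pi=\{x: w^\top x+b=\bar s\}.$$

For a two-sided standard Brownian motion $B$, let

$$\xi(u)=\operatorname*{arg\,max}_{y\in\mathbb R}\big(B(y)-(y-u)^2\big).$$

For each $u$, the maximizer is almost surely unique and has a density. The process $\xi$ is nondecreasing and increases only by jumps [16].

**Theorem V.1 (Long-context limit).** There is a probability measure $\nu$ with the following properties.

1. As $t\to\infty$, in the sense of finite-dimensional distributions in $u$,
$$\Big(x_{i(t,u)}(t),\ \frac{t}{v\beta N}\big(s_{i(t,u)}(t)-\bar s\big)\Big)\longrightarrow\big(Y_{\xi(u)},\ \xi(u)-u\big).$$
Given $B$, the vectors $Y$ attached to distinct values of $\xi$ are independent with law $\nu$.
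2. $\operatorname{conv}\operatorname{supp}\nu=\Pi\cap\operatorname{conv}\operatorname{supp}\mu$. In particular,
$$\boxed{\;\operatorname{rank}\operatorname{Cov}\nu=\operatorname{rank}\operatorname{Cov}\mu-1.\;}$$

Thus the one direction read by the gate collapses, at rate $t^{-1/3}$, and no other direction does.

### A. Tokens as local functions of the prompt

The first two results are deterministic.

**Lemma V.1 (Limit along a ray).** Let $W$ be admissible, with increments $p_j=p_+$ for $j\le-K$ and $p_j=p_-$ for $j>K$. Then

$$q_{j+K}(t)\le p_j(t)\le q_{j-K}(t),\tag{11}$$

and $(\Phi_tW)_i-\Gamma_i(t)$ converges as $t\to\infty$ and $i/t\to v$.

*Proof.* The sequences $W-\Gamma_{\cdot+K}(0)$ and $\Gamma_{\cdot-K}(0)-W$ are nondecreasing, so Lemma IV.2(1) gives (11).

The difference $D(t)=\Phi_tW-\Gamma(t)$ is uniformly bounded, and $|D_j-D_{j-1}|\le q_{j-K}-q_{j+K}$. Summing and using (10), for $m<m'$ we obtain

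$$|D_{m'}(t)-D_m(t)|\le2K(q_{m-K}-q_{m'+K})\le C_K\big((m'-m)/t+\varepsilon_t\big).\tag{12}$$

It therefore suffices to show that $\bar D(t)=D_{\lfloor vt\rfloor}(t)$ converges.

Let $t\le t'\le2t$. Let $I$ be a random index whose law is row $\lfloor vt'\rfloor$ of $M(t',t)$, computed along $\Gamma$. Apply Lemma IV.2(2) to $\Gamma(0)$ and the linear sequence $j\bar p$. Together with (10), this gives

$$\mathbb E\big[I\bar p-t\bar s-\Gamma_I(t)\big]\le C\log t.$$

The bracket is at least $t\int_v^{I/t}(Q(v)-Q(u))\,du\ge ct\min\{1,|I/t-v|\}^2$. Hence $\mathbb E\min\{1,|I/t-v|\}\le C\varepsilon_t$.

A second use of Lemma IV.2(2), with (12) and the boundedness of $D$, yields

$$\bar D(t')\ge\mathbb ED_I(t)\ge\bar D(t)-C_K\varepsilon_t.$$

The errors are summable along dyadic depths, so $\liminf_{t'\to\infty}\bar D(t')\ge\bar D(t)-C_K\varepsilon_t$. As $\bar D$ is bounded, it converges. ∎

Given a prompt and a center $\zeta$, let $W^K$ agree with $W$ on $[\zeta-K,\zeta+K]$, with increments $p_+$ to the left and $p_-$ to the right. Note that $W^K\le W$.

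**Proposition V.1 (Local approximation).** Let $K\in\mathbb N$ and $0<\lambda\le1$, with $\lambda\max_{\mathcal X}|x|\le1/2$. There is a continuous map $F_{K,\lambda}:\mathcal X^{2K+1}\to\mathbb R^d$ such that, if $\sum_{|j-\zeta|\ge K}M_{ij}(t)\le\rho\le1/2$, then

$$\big|x_i(t)-F_{K,\lambda}\big(x_{\zeta-K}(0),\dots,x_{\zeta+K}(0)\big)\big|\le C(\lambda+\rho/\lambda)+o(1).$$

Here $C$ is independent of $K$ and $\lambda$. The term $o(1)$ vanishes as $t\to\infty$ and $(i-\zeta)/t\to v$, uniformly in the prompt.

*Proof.* Take $\zeta=0$ and $W_0=0$, and fix one coordinate $y$ of $x$. Let $\varphi_j=y_j(0)$ for $|j|<K$, and $\varphi_j=0$ otherwise. The sequence $W'=W^K+\lambda\varphi$ is admissible. For $\vartheta\in\{\theta,\Theta\}$,

$$\sum_jM_{ij}(t)\,e^{\vartheta(W'_j-W_j)}=1+\vartheta\lambda y_i(t)+O(\lambda^2+\rho),$$

and the sum is bounded away from zero. Lemma IV.2(3) gives $(\Phi_tW')_i-V_i(t)=\lambda y_i(t)+O(\lambda^2+\rho)$. In the same way, $(\Phi_tW^K)_i-V_i(t)=O(\rho)$. Hence

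$$y_i(t)=\lambda^{-1}\big(\Phi_tW'-\Phi_tW^K\big)_i+O(\lambda+\rho/\lambda).$$

The first term depends only on the tokens in $[-K,K]$, and it converges by Lemma V.1. It is equicontinuous in those tokens because $\Phi_t$ is nonexpansive in $\|\cdot\|_\infty$, by Lemma IV.2(1). So the convergence is uniform and the limit is continuous. ∎

### B. The highest score

We need two facts on random walks, whose proofs are in the Appendix. The second is a version of the classical description of a walk seen from its extremum [20].

**Lemma V.2 (The maximum is isolated).** Let $S$ be a two-sided random walk with $S_0=0$ and bounded, centered increments of variance $\varsigma^2>0$. Let $f=f^N$ be deterministic concave sequences such that $\sqrt N(f_k-f_{k-1})\to2\varsigma(u-y)$ whenever $N\to\infty$ and $k/N\to y$. Let $k^*$ be the first maximizer of $R=S+f$. Then:

1. $\big(S_{\lfloor N\cdot\rfloor}/(\varsigma\sqrt N),\,k^*/N\big)\to(B,\xi(u))$ in law, jointly for finitely many $u$.
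2. As $K\to\infty$,
$$\limsup_N\mathbb P\big(\exists\,|j|\ge K:\ R_{k^*+j}>R_{k^*}-|j|^{1/4}\big)\to0.$$
3. As $K\to\infty$ and $\eta\to0$,
$$\limsup_N\mathbb P\big(\exists\,K\le|j|\le\eta N:\ S_{k^*+j}\ge S_{k^*}\big)\to0.$$

In the rest of this section, $S$ has increments $S_k-S_{k-1}=\chi(x_k(0))$, where $\chi(x)=\Psi(w^\top x+b)-\bar p$.

**Lemma V.3 (The prompt seen from a maximum).** Let $\zeta$ be the first maximizer of $S$ on $\{1,\dots,m\}$. As $m\to\infty$, the sequence $(x_{\zeta+j}(0))_{j\in\mathbb Z}$ and the path $(S_{\lfloor my\rfloor}/(\varsigma\sqrt m))_{0\le y\le1}$ converge jointly in law to a random sequence $\omega$ and an independent Brownian motion.

Let $\hat S_0=0$ and $\hat S_j-\hat S_{j-1}=\chi(\omega_j)$. There are positive nondecreasing functions $H_\pm$ such that, for all $K,K'$, the word $(\omega_j)_{-K<j\le K'}$ has the following density with respect to $\mu^{\otimes(K+K')}$:

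$$\mathbf 1\{\hat S_{-1},\dots,\hat S_{-K}<0\}\;\mathbf 1\{\hat S_1,\dots,\hat S_{K'}\le0\}\;H_-(-\hat S_{-K})\,H_+(-\hat S_{K'}).\tag{13}$$

### C. Proof of Theorem V.1

Write $i=i(t,u)$ and $f_k=k\bar p+\Gamma_{i-k}(t)$. Choosing the free constant in $W$, we have

$$a_{ik}(t)=R_k+s_k(0),\qquad R=S+f.$$

By Lemma IV.3, $f$ is concave and $f_k-f_{k-1}=\bar p-Q((i-k)/t)+O(\varepsilon_t)$. Since $\varepsilon_t=o(N/t)$ and $\beta N^{3/2}/t=2\varsigma$, Lemma V.2 applies.

**Step 1: the selection variable.** Let $K=\lceil t^{1/10}\rceil$. With probability tending to one, the event in Lemma V.2(2) does not occur. For $i-\log^2t\le l\le i$ we have $|a_{lk}-a_{ik}|\le C\log^2t$. By Theorem IV.1, for large $t$ each of these rows $l$ puts mass at most $1/t$ on $\{|k-k^*|\ge K\}$.

Center $W^K$ at $k^*$. Lemma IV.2 gives $(\Phi_tW^K)_l-V_l(t)=O(1/t)$. Put $\sigma=\sigma^*((i-k^*)/t)$. By (11) and (10), the increments of $V(t)$ in this range equal $\Psi(\sigma)+O(\varepsilon_t)$. Equation (6) then yields

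$$(1+\inf\psi)\,|s_l(t)-\sigma|\le|s_{l-1}(t)-\sigma|+C\varepsilon_t.$$

Iterating gives $s_i(t)=\sigma+O(\varepsilon_t)$. As $(\sigma^*)'(v)=-v\beta$, we conclude that

$$\frac{t}{v\beta N}\big(s_i(t)-\bar s\big)-\Big(\frac{k^*}N-u\Big)\to0\quad\text{in probability}.\tag{14}$$

**Step 2: the cluster values.** Now fix a large $K$ and a small $\eta$. Divide $\mathbb Z$ into consecutive blocks of length $\lfloor\eta N\rfloor$, one of which starts at $1$. Let $\zeta$ be the first maximizer of $S$ in the block containing $k^*$.

Let $\mathcal G$ be the event that neither of the events in Lemma V.2(2) and (3) occurs. Then $\operatorname{err}(K,\eta)=\limsup_t\mathbb P(\mathcal G^c)$ vanishes as $K\to\infty$ and $\eta\to0$. On $\mathcal G$ we have $|\zeta-k^*|<K$, and Theorem IV.1 gives

$$\sum_{|k-\zeta|\ge2K}M_{ik}(t)\le\rho_K:=C\sum_{|j|\ge K}e^{-\theta|j|^{1/4}}.\tag{15}$$

Let $F=F_{2K,\sqrt{\rho_K}}$. By Proposition V.1, on $\mathcal G$ the token $x_i(t)$ is within $C\sqrt{\rho_K}$ of the value of $F$ on the window around $\zeta$, up to an error that vanishes in probability.

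Let $\nu_K$ be the law of $F(\omega_{-2K},\dots,\omega_{2K})$, which does not depend on $\eta$. Distinct blocks contain independent tokens. By Lemma V.3, the values of $F$ around the block maximizers converge to independent vectors of law $\nu_K$, independent of $B$. By Lemma V.2(1), the index of the block containing $k^*$ converges, jointly with them, to $\lfloor\xi(u)/\eta\rfloor$.

The law of $x_i(t)$ is therefore asymptotically within Prokhorov distance $\operatorname{err}(K,\eta)+C\sqrt{\rho_K}$ of $\nu_K$. Letting $K\to\infty$ and $\eta\to0$ shows that $(\nu_K)$ is Cauchy, and that the law of $x_i(t)$ converges to its limit $\nu$.

The same approximation holds simultaneously for finitely many $u$. As $\eta\to0$, distinct values of $\xi(u)$ fall in distinct blocks. Together with (14), this proves 1). It also shows that $\nu$ is carried by $\Pi\cap\operatorname{conv}\operatorname{supp}\mu$.

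**Step 3: the support of $\nu$.** We claim that $\operatorname{supp}\nu$ contains:

- (a) the point $[x^-,x^+]\cap\Pi$, for all $x^\pm\in\operatorname{supp}\mu$ with $\chi(x^-)<0<\chi(x^+)$;
- (b) every $x^0\in\operatorname{supp}\mu$ that has a neighborhood in $\operatorname{supp}\mu$ contained in $\Pi$.

On $\mathcal G$ we have $R_{\zeta+j}-R_\zeta\le C_K-|j|^{1/4}$ for all $j$, and the increments of $f$ vanish in the limit on any fixed window around $\zeta$. Taking $\operatorname{err}(K,\eta)\le1/2$ and passing to the limit, we find a constant $L_0$ such that $\sum_je^{\theta\hat S_j}<L_0$ with probability at least $1/2$.

Fix $J\in\mathbb N$ and modify a finite word of $\omega$ by inserting tokens at the origin.

- In case (a), insert $J$ tokens from a small neighborhood of $x^+$ at positions $-J+1,\dots,0$, and $J$ tokens from a small neighborhood of $x^-$ at positions $1,\dots,J$. This lowers $\hat S$ by at least $cJ$ at all the old positions.
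- In case (b), insert $J$ tokens from a small neighborhood of $x^0$ at positions $1,\dots,J$. Then $\hat S=0$ at these positions, and its other values are unchanged.

The neighborhoods are relatively open in $\operatorname{supp}\mu$. Since $H_\pm$ are nondecreasing, neither insertion decreases the density (13). Hence there is $c_J>0$ such that, for every $K>J$, the following event has probability at least $c_J$. The sequence $\omega$ displays the inserted pattern, and the sum of $e^{\theta\hat S_j}$ over the other positions $|j|<2K$ is less than $L_0e^{-c\theta J}$ in case (a), or less than $L_0$ in case (b).

This event is open, so the same lower bound holds asymptotically for the prompt seen from $\zeta$. Choose $K$ and $\eta$ with $\operatorname{err}(K,\eta)<c_J/2$. Then the event occurs together with $\mathcal G$ with asymptotic probability at least $c_J/2$.

On this intersection, Theorem IV.1 gives $M_{i,\zeta+j}(t)\le Ce^{\theta(S_{\zeta+j}-S_\zeta)+o(1)}$ for $|j|<2K$. In case (b) the bound improves by a factor $J^{-\theta/\Theta}$, because the denominator of $P^\Theta$ contains $J$ terms comparable to $e^{\Theta a_{i\zeta}}$. With (15), the mass of row $i$ outside the inserted pattern is at most

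$$\rho_K+CL_0\max\{e^{-c\theta J},J^{-\theta/\Theta}\}.$$

We may take the neighborhoods small, then $J$ large, then $K$ large. Thus $\nu$ charges every closed neighborhood of $[x^-,x^+]$ in case (a), and of $x^0$ in case (b). Since $\nu$ is carried by $\Pi$, the claim follows.

The support of $\mu$ has points strictly on both sides of $\Pi$, because $\chi$ is centered and nonconstant under $\mu$. A point of $\Pi\cap\operatorname{supp}\mu$ not covered by (b) is therefore a limit of points of type (a), and also belongs to $\operatorname{supp}\nu$.

Finally, every point of $\Pi\cap\operatorname{conv}\operatorname{supp}\mu$ lies in a simplex with vertices in $\operatorname{supp}\mu$. The extreme points of the section of this simplex by $\Pi$ are vertices lying in $\Pi$ or points of type (a). This proves the equality in 2). A hyperplane that strictly separates two points of a convex set cuts it in a set of one dimension less, which gives the rank formula. ∎

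### D. Finite prompts

**Corollary V.1 (Dichotomy).** Let $x_1(0),\dots,x_\ell(0)$ be independent with a compactly supported law $\mu$. Let $t\to\infty$ and $\ell/t\to\infty$. The empirical measure of $x_1(t),\dots,x_\ell(t)$ converges weakly, in probability:

1. to the point mass at the mean of $\mu$, if $w^\top x$ is constant on $\operatorname{supp}\mu$;
2. to $\nu$ otherwise.

Hence the limit is a consensus if and only if the gate is constant on $\operatorname{supp}\mu$ or $\operatorname{supp}\mu$ lies on a line.

*Proof.* Consider first the prompt on $\mathbb Z$. In case 1), $M(t)$ is the convolution with a compound Poisson law whose largest atom is $O(t^{-1/2})$, so the variance of $x_0(t)$ vanishes. In case 2), the law of $x_0(t)$ tends to $\nu$ by stationarity and Theorem V.1.

The Lipschitz constant of $h_l$ with respect to $x_j$ is at most $Ce^{-2c(l-j)}$. For two solutions, apply Grönwall's inequality to $\sup_{l\le i}e^{-c(i-l)}|x_l-x_l'|$. If the prompts agree on $[i-m,i]$, this gives $|x_i(t)-x_i'(t)|\le Ce^{Ct-cm}$. Take for $m$ a large multiple of $t$. Up to a vanishing error, the tokens $x_i(t)$ with $i>m$ are then stationary and $m$-dependent, with the limit law just found. Since $m/\ell\to0$, Chebyshev's inequality concludes. ∎

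## VI. The depth at which consensus occurs

The first token never moves, and it eventually attracts every finite prompt. We now find when this happens. The result is deterministic and applies almost surely to independent tokens, on the event $s_1\ne\bar s$. Its constants may depend on the prompt.

**Theorem VI.1 (Sharp consensus depth).** Let $(x_j(0))_{j\ge1}$ satisfy $\ell^{-1}\sum_{j=1}^\ell\Psi(s_j(0))\to\Psi(\bar s)$ for some $\bar s\ne s_1$. Define

$$\tau_*=\begin{cases}\psi(s_1),&s_1>\bar s,\\[2pt] \dfrac{\Psi(\bar s)-\Psi(s_1)}{\bar s-s_1},&s_1<\bar s,\end{cases}\qquad d_\ell(\tau)=\max_{1\le i\le\ell}|x_i(\tau\ell)-x_1|.$$

If $\tau>\tau_*$, then $d_\ell(\tau)\to0$ exponentially in $\ell$. If $0<\tau<\tau_*$, then $\liminf_\ell d_\ell(\tau)>0$.

*Proof.* Let $t=\tau\ell$ and $W_0=0$. Then $W_k=k\Psi(s_1)$ for $k\le1$, and $W_k/k\to\Psi(\bar s)$ as $k\to\infty$.

Suppose that $\tau>\tau_*$. The integer $m=\lceil t/\psi(s_1)\rceil$ is at least $\ell$. For $i\le\ell$, (8) and (10) give

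$$V_i(t)\ge a_{i,i-m}(t)\ge i\Psi(s_1)-ts_1-C\log t.$$

Choose $\sigma$ slightly larger than $\max\{s_1,\bar s\}$, so that $\Psi(\sigma)-\Psi(s_1)<\tau(\sigma-s_1)$. For $k\ge1$ we have $W_k\le k\Psi(\sigma)+C$, whence $a_{ik}(t)\le i\Psi(\sigma)-t\sigma+C$. Thus $a_{ik}(t)-V_i(t)\le-c\ell$ for large $\ell$. By (8), the total weight of the positions $1\le k\le i$ is exponentially small. All other positions with positive weight carry $x_1$.

Suppose now that $\tau<\tau_*$. Since $V_0(t)=-ts_1$, Lemma IV.1 gives

$$\big|V_\ell(t)-\ell\Psi(s_1)+ts_1\big|\le C\ell\,d_\ell(\tau).\tag{16}$$

If $s_1<\bar s$, then $m=\lfloor t/\psi(\bar s)\rfloor\le\ell$, and $V_\ell(t)\ge a_{\ell,\ell-m}(t)\ge\ell\Psi(\bar s)-t\bar s-o(\ell)$.

If $s_1>\bar s$, choose $\sigma\in\,]\bar s,s_1[$ with $\Psi(s_1)-\Psi(\sigma)>\tau(s_1-\sigma)$. Then $W_k\le k\Psi(\sigma)+C$ for all $k\in\mathbb Z$, so $V_\ell(t)\le\ell\Psi(\sigma)-t\sigma+C$ by Lemma IV.2(1).

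In both cases the left side of (16) is at least $c\ell$ for large $\ell$. ∎

## VII. The normalized Mamba-2 dynamics

We return to the model (1), with normalization and interaction kernel.

### A. Zero-order hold

**Proposition VII.1.** In the setting of Section II-B, let $\delta x^\delta$ solve (2) and let $x$ solve (3), with $x^\delta(0)=x(0)$. For small $\delta$ and all $t\ge0$,

$$\|x^\delta(t)-x(t)\|_\infty\le C\delta(1+t)^3.$$

In particular, under Assumption III.2, $x^\delta_{i(t,u)}(t)\to Y_{\xi(u)}$ in finite-dimensional distributions whenever $t\to\infty$ and $\delta t^3\to0$.

*Proof.* The coefficients of (2) are positive for small $\delta$, so $x^\delta$ stays in $\mathcal X$. Let $s^\delta=w^\top x^\delta+b$. We have $W_\Delta z_i+b=s_i^\delta+O(\delta^2)$, $\kappa=\alpha+O(\delta)$ and $e^\top z_i=1+O(\delta^2)$. Hence $x^\delta$ solves (3) with a uniform forcing $O(\delta)$.

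Define $p^\delta$ from $s^\delta$ by (6). The proof of Lemma IV.1 gives $\dot p_i^\delta=s^\delta_{i-1}-s_i^\delta+O(\delta)$. Let $V^\delta$ have increments $p^\delta$, with $V^\delta(0)=W$ and $\dot V_0^\delta=-s_0^\delta$. Then $\dot V_i^\delta=-s_i^\delta+O(\delta|i|)$.

As in Lemma IV.2(1), $V^\delta-V$ solves an averaging equation, now with forcing $O(\delta|i|)$. By (5), $|V_i^\delta-V_i|\le C\delta t(|i|+t)$. Hence $|p^\delta_0-p_0|\le C\delta(1+t)^2$, and by translation the same bound holds at every position. By (6) it also holds for $\|s^\delta-s\|_\infty$. Finally, $x^\delta-x$ solves (4) with gates $g(s)$ and forcing $O(\delta(1+t)^2)$. ∎

### B. The model of [1] with periodic weights

Now let $\bar B=\Delta$. Let the weights be piecewise continuous and periodic in $t$, as when the layers of a trained model are cycled in [1]. Assume $\inf_t\alpha(t)>0$ and $\inf_t\kappa(t,e,e)>0$. The weights are not rescaled.

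For $z=\pi(e+y)$, let $c_k(t,y)=\kappa(t,z,z)\Delta(t,z)e^{-k\alpha(t)\Delta(t,z)}$, and set

$$v(t,y)=\sum_{k\ge1}k\,c_k(t,y),\qquad \Lambda(t)=\frac12\sum_{k\ge1}k^2c_k(t,0).$$

Let $\bar w$ and $\bar\Lambda$ be the means of $\nabla_yv(t,0)$ and $\Lambda(t)$ over a period. The vector $\bar w$ measures the selectivity of the head at $e$.

**Theorem VII.1 (Softmax formula).** Let $\bar y_0:\mathbb R\to\mathbb R^d$ be bounded, with bounded derivatives of all orders. Define

$$\bar y(T,X)=\frac{\int\bar y_0(X')\,e^{a(X')}\,dX'}{\int e^{a(X')}\,dX'},\qquad a(X')=-\frac1{2\bar\Lambda}\int_0^{X'}\bar w^\top\bar y_0-\frac{(X-X')^2}{4\bar\Lambda T}.$$

Let $y$ solve (2) with $y_i(0)=\delta\bar y_0(\delta i)$, and put $X_i(t)=\delta\big(i-\int_0^tv(r,0)\,dr\big)$. For each $T_0$ and all small $\delta$,

$$\big|y_i(t)-\delta\,\bar y(\delta^2t,X_i(t))\big|\le C_{T_0}\delta^2,\qquad i\in\mathbb Z,\quad 0<t\le T_0/\delta^2.$$

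The constants depend on $\bar y_0$ only through the bounds on it and its derivatives.

*Proof.* We use the Hopf–Cole transformation [13]. Let $\phi_0=\exp\big(-\frac1{2\bar\Lambda}\int_0^\cdot\bar w^\top\bar y_0\big)$. Let $\phi$ and $F$ solve the heat equation with diffusivity $\bar\Lambda$ and data $\phi_0$ and $\bar y_0\phi_0$. Then $\bar y=F/\phi$ and $2\bar\Lambda\phi_X=-\bar w^\top F$, so

$$\bar y_T+(\bar w^\top\bar y)\,\bar y_X=\bar\Lambda\,\bar y_{XX}.$$

Every derivative of $\phi$ and $F$ is bounded by a multiple of $\phi$. Hence all derivatives of $\bar y$ are bounded.

The functions $I_1(t)=\int_0^t(\nabla_yv(r,0)-\bar w)\,dr$ and $I_2(t)=\int_0^t(\Lambda(r)-\bar\Lambda)\,dr$ are bounded. Set

$$\tilde y_i=\delta\bar y+\delta^3\big[I_2\,\bar y_{XX}-(I_1^\top\bar y)\,\bar y_X\big],$$

evaluated at $(\delta^2t,X_i(t))$. Taylor's formula gives

$$\tilde y_{i-k}-\tilde y_i=-k\delta^2\bar y_X+\tfrac12k^2\delta^3\bar y_{XX}+O(k^3\delta^4).$$

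The coefficient of this difference in (2), evaluated at $\tilde y$, is $c_k(t,\delta\bar y)+O(\delta^2e^{-ck})$. Therefore the right side of (2) at $\tilde y$ equals

$$-\delta^2v(t,0)\,\bar y_X+\delta^3\big[\Lambda(t)\,\bar y_{XX}-(\nabla_yv(t,0)^\top\bar y)\,\bar y_X\big]+O(\delta^4).$$

Direct differentiation gives the same expression for $\dot{\tilde y}_i$.

For small $\delta$, the solution $y$ stays in the convex hull of its initial values, where the coefficients of (2) are positive. These coefficients are Lipschitz in $\|\cdot\|_\infty$, with constants $Ce^{-c(i-j)}$. Thus $y-\tilde y$ solves a linear consensus equation with positive weights and forcing $O(\delta^2\|y-\tilde y\|_\infty+\delta^4)$. The maximum principle and Grönwall's inequality give $\|y-\tilde y\|_\infty\le C_{T_0}\delta^2$. ∎

To obtain a random prompt, let $\bar y_0(X)=\sum_k\mathsf x_k\,\varphi(X-k)$. Here the $\mathsf x_k$ are bounded, centered, independent and identically distributed, and $\varphi\ge0$ is smooth with support in $]-1,0[$ and integral one. If $\bar w=0$, then $\bar y$ solves the heat equation and its variance is $O(T^{-1/2})$. Selectivity stops this decay.

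**Corollary VII.1 (Persistence of diversity).** Suppose that $\bar w^\top\mathsf x_0$ and $e'^\top\mathsf x_0$ are independent and nonconstant, for some vector $e'$. There is $c_0>0$ such that, for every sufficiently large $T$,

$$\liminf_{\delta\to0}\ \inf_i\ \delta^{-2}\operatorname{Var}\big(e'^\top y_i(T/\delta^2)\big)\ge c_0.$$

*Proof.* By Theorem VII.1 and invariance under integer shifts, it suffices to bound $\operatorname{Var}(e'^\top\bar y(T,X))$ from below for $X\in[0,1]$.

At the integers, $a$ is a centered random walk, with some increment variance $\varsigma^2>0$, plus a parabola. Lemma V.2 applies with $u=0$ and $N^{3/2}=4\varsigma\bar\Lambda T$, along any choice of $X\in[0,1]$. Hence, for large $T$ and with probability at least $1/2$, we have $\int e^a\le Ce^{a(k^*)}$ and $a\ge a(k^*)-C$ on $[k^*-1,k^*]$. On this event, $\mathsf x_{k^*}$ has weight at least $c$ in $\bar y(T,X)$.

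The weights depend only on the variables $\bar w^\top\mathsf x_k$. Conditioning on these variables gives $\operatorname{Var}(e'^\top\bar y)\ge\frac12c^2\operatorname{Var}(e'^\top\mathsf x_0)$. ∎

## VIII. Conclusion

For the selective recurrence (3), the limits of large depth and long context do not commute. A finite prompt collapses onto its first token at a sharp depth proportional to its length. At much smaller depths, the stack acts like an attention layer concentrated near the peaks of a prefix sum. For independent tokens it produces contiguous clusters and removes exactly one dimension. Selectivity alone is therefore enough to prevent consensus.

On the sphere, we proved the same mechanism over ranges of depth that grow as the tokens approach each other. Whether curvature eventually erodes the clusters at fixed amplitude remains open, as does the case of arbitrary time-varying weights.

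## Appendix

Both lemmas of Section V-B rest on a standard persistence bound, which we need in the presence of a small drift.

**Lemma A.1.** Let $X_1,\dots,X_m$ be independent, with $|X_k|\le b_0$, $\operatorname{Var}X_k=\varsigma^2>0$ and $|\mathbb EX_k|\le L/\sqrt m$. There is $C=C(b_0,\varsigma,L)$ such that, for $x\ge0$,

$$\mathbb P(X_1+\dots+X_k\le x\text{ for all }k\le m)\le C(1+x)/\sqrt m.$$

*Proof.* Let $H=\varsigma^2\sqrt m/(8L)$. We may assume $H\ge\max\{x,b_0\}$, since otherwise the bound is trivial. Let $Z_k=x-X_1-\dots-X_k$, and let $\tau$ be the smaller of $m$ and the exit time of $Z$ from $[0,H]$. Optional stopping gives

$$\mathbb EZ_\tau\le x+L\,\mathbb E\tau/\sqrt m,\qquad \mathbb EZ_\tau^2\ge(\varsigma^2-2HL/\sqrt m)\,\mathbb E\tau.$$

Since $-b_0\le Z_\tau\le2H$, we have $Z_\tau^2\le2H(Z_\tau+b_0)+b_0^2$. Combining the three inequalities yields $\frac12\varsigma^2\,\mathbb E\tau\le2H(x+b_0)+b_0^2$.

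The event in the statement implies $\tau=m$ or $Z_\tau>H$. Its probability is thus at most $\mathbb E\tau/m+\mathbb E(Z_\tau+b_0)/H\le C(1+x)/\sqrt m$. ∎

*Proof of Lemma V.2.* In the estimates we may translate so that $u=0$. Fix $L\ge1$. By concavity, for large $N$,

$$f_k-f_0\le-\frac{\varsigma L|k|}{4\sqrt N},\qquad |k|\ge LN.$$

Kolmogorov's inequality on dyadic intervals shows that $S_k\le\varsigma L|k|/(8\sqrt N)$ for all these $k$, except with probability $C/L^3$. Off the exceptional event, $|k^*|<LN$, and for $|k|\ge LN$ and large $N$,

$$R_{k^*}-R_k\ge c\sqrt{|k|}\ge|k-k^*|^{1/4}.$$

Moreover, $(f_{\lfloor Ny\rfloor}-f_0)/(\varsigma\sqrt N)\to-y^2$ locally uniformly. Donsker's theorem and uniqueness of the Brownian maximizer now prove 1).

Next we show that, for integers $1\le r\le2LN$ and $x\ge0$,

$$\mathbb P\big(|k^*|<LN,\ \exists\,r\le|j|\le2r:\ R_{k^*+j}\ge R_{k^*}-x\big)\le C_L(1+x)/\sqrt r.\tag{17}$$

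On $|k|\le7LN$, the increments of $f$ are at most $C_L/\sqrt N$ in absolute value, so Lemma A.1 applies to $R$. Suppose that $k^*=m$ and $j>0$; the case $j<0$ is symmetric. Then three things happen:

- $R$ stays at most $R_m$ for $\lfloor N\rfloor$ steps to the left of $m$.
- $R$ stays at most $R_m$ for $r$ steps to the right of $m$.
- From the first index in $[m+r,m+2r]$ at which $R\ge R_m-x$, it rises by at most $x$ during $\lfloor N\rfloor$ steps.

By independence and the strong Markov property, the probability of this is at most $C_L(1+x)/(N\sqrt r)$. Summing over $|m|<LN$ gives (17).

For 2), sum (17) over $r=K,2K,4K,\dots$ with $x=(2r)^{1/4}$. The total is at most $C_LK^{-1/4}$.

For 3), note that $S_{k^*+j}\ge S_{k^*}$ and $|j|\le2r$ imply $R_{k^*+j}\ge R_{k^*}-2C_Lr/\sqrt N$. Summing (17) over $r=K,2K,\dots$ up to $\eta N$ gives at most $C_L(K^{-1/2}+\sqrt\eta)$.

In both cases we add $C/L^3$ and let $L\to\infty$ last. ∎

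*Proof of Lemma V.3.* We use the following result [21], [22, Eq. (3) and Theorem 1]. For a centered random walk with finite positive variance and each $x\ge0$, the quantity $\sqrt m\,\mathbb P(S_1,\dots,S_m<x)$ has a finite positive limit. Conditionally on this event, the rescaled path converges to the negative of a Brownian meander.

For bounded increments, the same statements hold with $\le x$ in place of $<x$. Indeed, split according to the last time $j$, if any, at which $S_j=x$. Its contribution is

$$\mathbb P(S_1,\dots,S_j\le x,\ S_j=x)\;\mathbb P(S_1,\dots,S_{m-j}<0).$$

The first factor is $O(j^{-3/2})$. To see this, apply Lemma A.1 to the first third of the path and to the reversed last third, and use the bound $O(j^{-1/2})$ on the atoms of the middle sum. The terms with $j>J$ therefore contribute $O((Jm)^{-1/2})$, and each of the remaining terms is covered by the cited result.

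Now condition on $\zeta=k$, with $k/m\to y\in\,]0,1[$. The strings $(x_k(0),\dots,x_2(0))$ and $(x_{k+1}(0),\dots,x_m(0))$ are independent. They are conditioned on $S_{k-j}-S_k<0$ and on $S_{k+j}-S_k\le0$, respectively.

By the Markov property, the density of a window around $k$ is the product of the indicators in (13) and two ratios of persistence probabilities. These ratios converge, boundedly on each fixed window. Their limits define the positive nondecreasing functions $H_\pm$.

Given the window as well, the rescaled path on the two sides of $k$ converges to two independent meanders, whose law does not depend on the window. The limit law (13) does not depend on $y$, and $\zeta/m$ converges to the arcsine law, which does not charge $\{0,1\}$. Hence the window and the path are asymptotically independent. The limit of the path is Brownian by Donsker's theorem. ∎
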